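\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,fullpage,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\h}[1]{\widehat{\mathbf{#1}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}

\title{Latent Treatment Effects through Synthetic Class Indicators:\\ A Short Proof of Spectral Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

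\begin{document}
\maketitle

\begin{abstract}
When a discrete confounder is observed only through proxies, its class-specific treatment effects are the eigenvalues of an observable $k\times k$ matrix. \citet{virk2026} established this identification theorem and its quantitative form, an $n^{-1/2}$ error bound for the plug-in estimator. We give a short proof of both, for the same estimator and under the same assumptions. A linear score in the proxy that is unbiased for the indicator of a latent class gives an eigenvector in both treatment arms. Such scores exist inside the estimated subspace too, so the estimation error is given exactly by a least-squares residual. The proof never compares two pseudo-inverses or aligns two singular bases, and it uses only scalar concentration. It also gives explicit constants, removes the dimension from the logarithm, and lowers the explicit dependence on the smallest signal singular value from $\sigma^{-3}$ to $\sigma^{-1}$.
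\end{abstract}

\section{Introduction}

Statisticians have long tried to separate populations whose labels were never recorded. \citet{pearson1894} split a sample of crab measurements into two normal components by solving an equation of degree nine. Sixty years later, \citet{anderson1954} estimated latent class parameters from a determinantal equation in low-order moments. Eigenvalue methods of this kind reached causal inference through \citet{kuroki2014}, who used two proxies to reconstruct a hidden confounder.

The target here is the mixture of treatment effects: the average effect $\tau(u)$ in each of $k$ hidden classes, together with the class probabilities. \citet{mazaheri2025} identified it through a sequence of scalar moments. \citet{virk2026}, abbreviated VMW below, replaced that sequence by one observable matrix $\Delta\m Q$. Their main result has an exact part and a quantitative part. The exact part says that the eigenvalues of $\Delta\m Q$ are the $\tau(u)$ and that its left eigenvectors determine the proxy means and class probabilities (their Theorem~5.2 and Proposition~5.3). The quantitative part bounds the sampling error of these objects (their Theorems~7.1 and~7.2) and accounts for most of the work. Their development uses ten auxiliary lemmas, Wedin's theorem and the matrix Bernstein inequality.

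We derive both parts from one observation. Let $X,Z$ be the proxies, $U$ the class, and $\mu_t(u)$ the mean of the outcome $Y$ in class $u$ under treatment $T=t$. Choose $\m w$ so that $X^\top\m w$ has mean one in class $u$ and mean zero in all other classes. Then
\begin{equation}\label{eq:idea}
\E\bigl[\,Z\,(Y-\mu_t(u))\,(X^\top\m w)\bigm| T=t\,\bigr]=0 .
\end{equation}
Indeed, the three factors are independent within each class and arm. In class $u$ the second factor has mean zero, and in every other class the third does. Equation~\eqref{eq:idea} is an eigenvector equation in which the eigenvector does not depend on $t$. We may also choose $\m w$ in the subspace selected by the data, and then the sample version of \eqref{eq:idea} controls the estimator directly.

\paragraph{Contributions.}
\textbf{First}, we prove the identification theorem by exhibiting the eigenvectors, without factoring the third-order moment or computing the pseudo-inverse of a product.

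\textbf{Second}, we prove the finite-sample theorem from the same equation. One exact identity replaces the perturbation theory of pseudo-inverses, and one inequality controls both eigenvalues and eigenvectors. This is the principal simplification. Table~\ref{tab:compare} lists what each step replaces.

\textbf{Lastly}, the shorter proof gives sharper bounds. Proposition~\ref{prop:compare} checks that they imply those of VMW with the stated dependence on every parameter.

\begin{table}[t]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab:compare}
\smallskip
\begin{tabular}{lll}
\toprule
Step & VMW & This paper\\
\midrule
Identification & pseudo-inverse of a product & equation \eqref{eq:idea}\\
Sampling error & Chernoff and matrix Bernstein & bounded differences\\
Estimated subspace & Wedin's theorem, alignment of bases & Weyl's inequality\\
Operator error & perturbation of a pseudo-inverse & identity \eqref{eq:residual}\\
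Eigenvalues & Neumann series, contour integral & inequality \eqref{eq:key}, continuity\\
Eigenvectors & block resolvent, distortion of angles & inequality \eqref{eq:key} again\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

The model, the operator, the estimator and the original theorems are due to VMW. Our proof draws on three further bodies of work.

\paragraph{Proxy Methods and Synthetic Outcomes.}
Proxy identification proceeds either by solving linear moment equations \citep{miao2018} or by decomposing an array \citep{kuroki2014,saha2026}; see \citet{guo2025} for a comparison. \citet{mazaheri2025} imitate a potential outcome by a linear combination of proxy coordinates. We apply their device to a class indicator. The resulting coefficient vectors form a dual basis to the proxy means, a familiar object in simultaneous diagonalization \citep{leurgans1993}.

\paragraph{Observable Operators.}
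The closest earlier arguments, and the shortest we know, are those of \citet[Lemma~3]{hsu2012} and \citet[Lemma~3.2]{anandkumar2012}. They prove similarity identities for any compression satisfying an invertibility condition. The idea of using such an identity at the empirical singular vectors comes from these papers, and the use of bounded differences for moment matrices appears in the first. Our population argument is algebraically equivalent to their cancellation, so for the exact part alone the gain over them is small. The substantive difference is in the error analysis. They form a population operator and an empirical operator and compare the two factor by factor, using Wedin's theorem and a perturbation bound for an inverse or pseudo-inverse. Our error analysis forms only the empirical operator. \citet{bhaskara2014} give a related stability analysis, stated with unspecified polynomial losses. None of these results is stated for the two-arm estimator of VMW.

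\paragraph{Elementary Perturbation Arguments.}
Identity~\eqref{eq:residual} is the textbook formula for the error of a least-squares or instrumental-variable estimator, written in the basis of class indicators. Lemma~\ref{lem:subspace} proves the easy exact-rank case of the subspace bound of \citet{wedin1972}; the route through a projection error is known \citep{luo2020}. Inequality~\eqref{eq:key} is the usual residual form of the argument of \citet{bauer1960}, and counting eigenvalues by continuity is the device from Gershgorin's theorem \citep{horn2012}. Our contribution is the arrangement in which these elementary steps suffice.

\section{Preliminaries}

We observe a treatment $T\in\{0,1\}$, an outcome $Y\in\R$, and proxies $Z\in\R^{d_z}$ and $X\in\R^{d_x}$. The first coordinate of $X$ is the constant $1$. The class $U\in\{1,\dots,k\}$ is hidden and $k$ is known. The proxies and the potential outcomes $Y^{(0)},Y^{(1)}$ are integrable. Put
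\[
\m b_u=\E[X\mid U=u],\qquad \mu_t(u)=\E[Y^{(t)}\mid U=u],\qquad \tau(u)=\mu_1(u)-\mu_0(u),\qquad p_u=\pr(U=u).
\]
Let $\m B$ have columns $\m b_u$, so that $\E[X]=\m B\m p$, and let $\m A_t$ have columns $\E[Z\mid U=u,T=t]$.

We write $\|\cdot\|$ for the Euclidean and operator norms and $\sigma_j(\cdot)$ for the $j$th largest singular value, taken to be zero when $j$ exceeds the rank. If $\m G$ has $k$ columns and is injective, its pseudo-inverse satisfies $\m G^\dagger\m G=\m I$ and $\|\m G^\dagger\|=1/\sigma_k(\m G)$. We need no other property of pseudo-inverses.

\subsection{Causal Assumptions}

The following assumptions are those of VMW and hold throughout.

\begin{assumption}[Proxy Structure]\label{ass:graph}
$Z\indep(X,Y)\mid(T,U)$ and $X\indep(Y,T)\mid U$. Also $Y=Y^{(T)}$, and $Y^{(t)}\indep T\mid U$ for $t=0,1$.
\end{assumption}

\begin{assumption}[Richness and Positivity]\label{ass:rank}
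The matrices $\m A_0,\m A_1,\m B$ have rank $k$, and $\pr(U=u,T=t)>0$ for all $u,t$.
\end{assumption}

By Assumption~\ref{ass:graph}, given $U=u$ and $T=t$ the variables $Z,X,Y$ are mutually independent, $X$ has mean $\m b_u$, and $Y$ has mean $\mu_t(u)$.

\subsection{Moment Matrices}

Define
\[
\m M_t=\E[ZX^\top\mid T=t],\qquad \m N_t=\E[YZX^\top\mid T=t],\qquad
\m M=\begin{bmatrix}\m M_0\\ \m M_1\end{bmatrix}.
\]
VMW call these $\m M_{ZX|t}$, $\m M_{ZXY|t}$ and $\m M_{\mathrm{stack}}$. Let $\m D_t=\diag(\mu_t(1),\dots,\mu_t(k))$ and $\m D_\tau=\m D_1-\m D_0$. Conditioning on $U$ gives
\begin{equation}\label{eq:factor}
\m M_t=\m C_t\m B^\top,\qquad \m C_t=\m A_t\diag\bigl(\pr(U=u\mid T=t)\bigr)_{u=1}^k .
\end{equation}
By Assumption~\ref{ass:rank}, $\m C_t$ is injective. Hence $\m M_0$, $\m M_1$ and $\m M$ have the same kernel as $\m B^\top$, and each has row space $\range(\m B)$ and rank $k$.

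\section{The Geometry of Class Indicators}

We cannot observe whether $U=u$, but a linear function of $X$ can imitate this event in expectation.

\begin{definition}[Synthetic Class Indicators]
An \emph{indicator matrix} is a matrix $\m W\in\R^{d_x\times k}$ with $\m B^\top\m W=\m I$. Equivalently, its columns satisfy $\E[X^\top\m w_u\mid U]=\mathbf 1\{U=u\}$.
\end{definition}

\begin{lemma}[Indicators Are Eigenvectors]\label{lem:indicator}
Every indicator matrix satisfies $\m N_t\m W=\m M_t\m W\m D_t$ for $t=0,1$.
\end{lemma}

If $\m V\in\R^{d_x\times k}$ and $\m R=\m B^\top\m V$ is invertible, then $\m W=\m V\m R^{-1}$ is an indicator matrix. Thus the span of $\m V$ contains exact indicators even when it differs from $\range(\m B)$. Since the lemma holds for all indicator matrices at once, $\m V$ may depend on the data.

\section{Spectral Identification of Treatment Effects}

We first take $\m V$ from the population moments.

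\begin{definition}[Compressed Operator]
Let the columns of $\m V$ be any orthonormal basis of the row space of $\m M$. Set $\m Q_t=(\m M_t\m V)^\dagger\m N_t\m V$ and $\Delta\m Q=\m Q_1-\m Q_0$.
\end{definition}

\begin{theorem}[Spectral Identification; VMW, Theorem 5.2 and Proposition 5.3]\label{thm:ident}
The matrix $\m R=\m B^\top\m V$ is invertible, $\m B^\top=\m R\m V^\top$, and
\[
\m Q_t=\m R^{-1}\m D_t\m R,\qquad \Delta\m Q=\m R^{-1}\m D_\tau\m R .
\]
In particular, $\Delta\m Q$ has eigenvalues $\tau(1),\dots,\tau(k)$, with multiplicity. If these are distinct, its left eigenvectors are the rows of $\m R$ up to scale and order. In that case, for any left eigenvector $\m g^\top$ belonging to $\tau(u)$, dividing $\m V\m g$ by its first coordinate gives $\m b_u$, and $\m p=\m B^\dagger\E[X]$.
\end{theorem}

\begin{remark}[The Scalar Moments]
We have $\E[X]^\top\m V=\m p^\top\m R$ and $\m R\m V^\top\m e_1=\m B^\top\m e_1=\m 1$. Therefore $\E[X]^\top\m V(\Delta\m Q)^\ell\m V^\top\m e_1=\m p^\top\m D_\tau^\ell\m 1=\E[\tau(U)^\ell]$ for all $\ell\ge0$. This is the moment identity in Theorem~5.4 of VMW.
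\end{remark}

\section{Finite-Sample Guarantees}

We now take the subspace from $n$ i.i.d.\ observations. Let $\h M_t$ and $\h N_t$ be the averages of $ZX^\top$ and $YZX^\top$ over arm $t$, set to zero if the arm is empty. Let $\h M$ stack $\h M_0$ and $\h M_1$, and let the columns of $\h V$ be its top $k$ right singular vectors. The estimator of VMW is
\[
\h Q_t=(\h M_t\h V)^\dagger\h N_t\h V,\qquad \Delta\h Q=\h Q_1-\h Q_0 .
\]
Put $\h R=\m B^\top\h V$. If $\h R$ is invertible and $\h M_t\h V$ is injective, then the indicator matrix $\m W=\h V\h R^{-1}$ satisfies
\begin{equation}\label{eq:residual}
\h R\,\h Q_t\h R^{-1}-\m D_t=\h R\,(\h M_t\h V)^\dagger\bigl(\h N_t\m W-\h M_t\m W\m D_t\bigr).
\end{equation}
To check this, expand the right side and use $(\h M_t\h V)^\dagger\h M_t\m W=\h R^{-1}$. By Lemma~\ref{lem:indicator}, the last factor vanishes when the sample moments in it are replaced by their population values. It therefore consists of sampling error alone.

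\subsection{High-Probability Bounds}

\begin{assumption}[Boundedness]\label{ass:bounded}
Almost surely $\|X\|\le L_X$, $\|ZX^\top\|\le L$ and $\|YZX^\top\|\le L$.
\end{assumption}

The bounds involve the population quantities
\begin{gather*}
\pi=\min_t\pr(T=t),\qquad \sigma=\min_t\sigma_k(\m M_t),\qquad \sigma_B=\sigma_k(\m B),\qquad \kappa_B=\|\m B\|/\sigma_B,\\
\bar\mu=\max_{t,u}|\mu_t(u)|,\qquad \delta_u=\min_{v\ne u}|\tau(u)-\tau(v)|,
\end{gather*}
with $\delta_1=\infty$ if $k=1$. The angle between two lines is given by $\sin\theta(\m q,\m b)=\min_\alpha\|\m q-\alpha\m b\|/\|\m q\|$.

\begin{theorem}[Recovery of Effects and Eigenvectors]\label{thm:main}
Suppose Assumption~\ref{ass:bounded} holds. For $\eta\in(0,1)$ set
\[
\varepsilon=L\sqrt{\frac{8\log(8/\eta)}{n\pi}},\qquad r=\frac{8\kappa_B(1+\bar\mu)}{\sigma}\,\varepsilon .
\]
If $\varepsilon\le\sigma/6$, then with probability at least $1-\eta$ all of the following hold.
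\begin{enumerate}
\item[(a)] Every eigenvalue of $\Delta\h Q$ is within $r$ of some $\tau(u)$.
\item[(b)] For each $u$ with $2r<\delta_u$, exactly one eigenvalue $\widehat\tau_u$, counted with multiplicity, is within $r$ of $\tau(u)$, and it is real. If $2r<\min_u\delta_u$, then $\widehat\tau_1,\dots,\widehat\tau_k$ form the whole spectrum.
\item[(c)] For each $u$ with $2r<\delta_u$, let $\m g^\top$ be a real left eigenvector for $\widehat\tau_u$ and put $\h q_u=\h V\m g$. Then
\[
\sin\theta(\h q_u,\m b_u)\le s_u:=\frac{6\varepsilon}{\sigma}+\frac{4\kappa_B\,r}{\delta_u}.
\]
\end{enumerate}
\end{theorem}

To estimate the remaining parameters, divide $\h q_u$ by its first coordinate to obtain the column $\h b_u$ of $\h B$. Let $\bar X$ be the sample mean of $X$, and let $\h p$ be the Euclidean projection of $\h B^\dagger\bar X$ onto the probability simplex.

\begin{theorem}[Recovery of Features and Weights]\label{thm:weights}
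Under the hypotheses of Theorem~\ref{thm:main}, put
\[
\beta=\max_u\|\m b_u\|,\qquad \varepsilon_B=4\beta^2\max_u s_u,\qquad \varepsilon_X=2L_X\sqrt{\log(2/\eta)/n},
\]
and suppose that $2r<\min_u\delta_u$ and $\sqrt k\,\varepsilon_B\le\sigma_B/2$. With probability at least $1-2\eta$, conclusions (a)--(c) hold and
\[
\max_u\|\h b_u-\m b_u\|\le\varepsilon_B,\qquad \|\h B-\m B\|_F\le\sqrt k\,\varepsilon_B,\qquad
\|\h p-\m p\|\le\frac{2(\varepsilon_X+\varepsilon_B)}{\sigma_B}.
\]
\end{theorem}

\subsection{Comparison with the Original Bounds}

We recall the statements of VMW in our notation. They fix universal constants $C_{\mathrm{mom}},C_{\mathrm W}>0$ and define
\begin{gather*}
M_X=\max_t\|\m M_t\|,\qquad M_Y=\max_t\|\m N_t\|,\qquad \Gamma_X=1+\frac{C_{\mathrm W}M_X}{\sigma},\qquad \Gamma_Y=1+\frac{C_{\mathrm W}M_Y}{\sigma},\\
\kappa^\star=\Gamma_Y+6\Gamma_X\Bigl(\frac{M_Y}{\sigma}+\Gamma_Y\Bigr),\qquad \Lambda=\log\frac{8(d_x+d_z)}{\eta}.
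\end{gather*}
With $\omega=L\sqrt{\Lambda/(n\pi)}$, their radii are
\[
r^\star=\frac{C\kappa_B\kappa^\star\omega}{\sigma},\quad
s_u^\star=C\Bigl(\frac{\kappa_B^2\kappa^\star}{\delta_u\sigma}+\frac1\sigma\Bigr)\omega,\quad
\varepsilon_B^\star=C_{\mathrm{anc}}\beta^2\max_u s_u^\star,\quad
\varepsilon_X^\star=C_\mu L_X\sqrt{\frac{\Lambda}{n}} .
\]
Their Theorem~7.1 assumes $n\pi\ge c\Lambda$ and $C_{\mathrm{mom}}\omega\le c\sigma/\Gamma_X$. With probability at least $1-\eta$, it gives (a) with radius $r^\star$, a one-to-one matching within $r^\star$ if $2r^\star<\min_u\delta_u$, and the angle bound $s_u^\star$ if $4r^\star<\delta_u$.

Their Theorem~7.2 uses these conditions and radii at level $\eta/2$. It further assumes $2r^\star<\min_u\delta_u$, $\max_us_u^\star\le c_0/\beta$ and $\sqrt k\,\varepsilon_B^\star\le\sigma_B/2$. With probability at least $1-\eta$, it bounds the effect errors by $r^\star$, the feature errors by $\varepsilon_B^\star$, and the weight error by $2\varepsilon_X^\star/\sigma_B+6\sqrt k\,\|\E[X]\|\,\varepsilon_B^\star/\sigma_B^2$. All constants are universal but unspecified.

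\begin{proposition}[Recovery of the Original Statements]\label{prop:compare}
Theorems~\ref{thm:main} and~\ref{thm:weights} imply Theorems~7.1 and~7.2 of VMW, with $c=C_{\mathrm{mom}}/18$, $C=18$, $C_{\mathrm{anc}}=4$, $C_\mu=2$ and any $c_0>0$.
\end{proposition}

\begin{remark}[Weak Proxies]
The factor $\kappa^\star/\sigma$ in $r^\star$ is at least $6C_{\mathrm W}M_XM_Y/\sigma^3$. In $r$ it is replaced by $(1+\bar\mu)/\sigma$. One of the extra powers of $1/\sigma$ came from comparing $\h V$ with $\m V$, and the other from comparing two pseudo-inverses.
\end{remark}

\section{Discussion and Future Directions}

The two arms share their eigenvectors because a synthetic class indicator does not depend on treatment. The estimator is stable because the estimated subspace still contains exact indicators of moderate norm. Independent sampling and boundedness enter the proof of Theorem~\ref{thm:main} only through the four moment bounds in \eqref{eq:event}. Its conclusions therefore hold for any other moment estimates that satisfy those bounds, which gives a route to dependent or heavy-tailed data. We have not addressed whether the powers of $\kappa_B$ are optimal, or how to proceed when $k$ is misspecified.

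\appendix

\section{Proofs and Auxiliary Lemmas}

Lemma~\ref{lem:indicator} and Theorem~\ref{thm:ident} need no auxiliary results. The finite-sample proofs use two short lemmas and the following standard facts.
\begin{itemize}
\item \emph{Weyl's inequality:} $|\sigma_j(\m G)-\sigma_j(\m H)|\le\|\m G-\m H\|$ \citep{horn2012}.
\item The multiset of eigenvalues of a square matrix depends continuously on its entries \citep{horn2012}.
\item \emph{Bounded differences:} if a function $f$ of $j$ independent variables changes by at most $d$ when one variable changes, then $\pr(f>\E f+h)\le\exp(-2h^2/(jd^2))$ for $h\ge0$ \citep{mcdiarmid1989}.
\item Euclidean projection onto a closed convex set does not increase the distance to any point of that set.
\end{itemize}

\subsection*{Auxiliary Lemmas}

\begin{lemma}[Averages of bounded vectors]\label{lem:mean}
Let $\bar\xi$ be the average of $j$ independent copies of a Euclidean random vector $\xi$ with $\|\xi\|\le L$. Then $\pr(\|\bar\xi-\E\xi\|>\varepsilon)\le2\exp(-j\varepsilon^2/(4L^2))$ for all $\varepsilon>0$.
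\end{lemma}

\begin{proof}
The function $f=\|\bar\xi-\E\xi\|$ has differences at most $2L/j$, and $\E f\le(\E f^2)^{1/2}\le L/\sqrt j$. Put $x=\varepsilon\sqrt j/L$. If $x\ge1$, bounded differences gives $\pr(f>\varepsilon)\le e^{-(x-1)^2/2}\le e^{1/2-x^2/4}\le 2e^{-x^2/4}$. If $x<1$, the last expression exceeds one.
\end{proof}

\begin{lemma}[The estimated subspace]\label{lem:subspace}
Suppose $\|\h M_t-\m M_t\|\le\varepsilon\le\sigma/6$ for $t=0,1$, and let $\m P=\m I-\h V\h V^\top$. Then $\sigma_k(\h M_t\h V)\ge\sigma/2$, and every $\m b\in\range(\m B)$ satisfies
\[
\|\m P\m b\|\le\frac{3\varepsilon}{\sigma}\|\m b\|,\qquad \|\h V^\top\m b\|\ge\tfrac12\|\m b\| .
\]
\end{lemma}

\begin{proof}
Since $\m M$ has rank $k$, Weyl's inequality gives $\|\h M_t\m P\|\le\|\h M\m P\|=\sigma_{k+1}(\h M)\le2\varepsilon$. Hence
\[
\m K:=\m M_t-\h M_t\h V\h V^\top=(\m M_t-\h M_t)+\h M_t\m P
\]
has norm at most $3\varepsilon\le\sigma/2$, and $\sigma_k(\h M_t\h V)=\sigma_k(\m M_t-\m K)\ge\sigma/2$. As $\m b$ lies in the row space of $\m M_t$, we can write $\m b=\m M_t^\top\m z$ with $\|\m z\|\le\|\m b\|/\sigma$. Then $\m P\m b=\m P\m K^\top\m z$ has norm at most $3\varepsilon\|\m b\|/\sigma$. Finally, $\|\h V^\top\m b\|=\|\m b-\m P\m b\|\ge\|\m b\|/2$.
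\end{proof}

\subsection*{A. Proof of Lemma~\ref{lem:indicator} and Theorem~\ref{thm:ident}}

\begin{proof}[Proof of Lemma~\ref{lem:indicator}]
Column $u$ of $\m N_t\m W-\m M_t\m W\m D_t$ is $\E[Z(Y-\mu_t(u))(X^\top\m w_u)\mid T=t]$. Given also $U=v$, the three factors are independent. The second has mean zero if $v=u$, and the third has mean zero if $v\ne u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
The columns of $\m V$ span $\range(\m B)$, so $\m B=\m V\m V^\top\m B=\m V\m R^\top$. Hence $\m R$ is invertible, and $\m M_t\m V=\m C_t\m R$ is injective by \eqref{eq:factor}. Apply Lemma~\ref{lem:indicator} to $\m W=\m V\m R^{-1}$ and multiply on the left by $(\m M_t\m V)^\dagger$. This gives $\m Q_t\m R^{-1}=\m R^{-1}\m D_t$, and both similarities follow.

If the effects are distinct, the left eigenvectors for $\tau(u)$ are therefore the nonzero multiples of $\m e_u^\top\m R$. They lift to multiples of $\m V\m R^\top\m e_u=\m b_u$, whose first coordinate is $1$. Finally, $\m B^\dagger\E[X]=\m B^\dagger\m B\m p=\m p$.
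\end{proof}

\subsection*{B. Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{Moments.} We first show that with probability at least $1-\eta$,
\begin{equation}\label{eq:event}
\|\h M_t-\m M_t\|\le\varepsilon\quad\text{and}\quad\|\h N_t-\m N_t\|\le\varepsilon\qquad(t=0,1).
\end{equation}
The matrices $ZX^\top$ and $YZX^\top$ have rank at most one, so their Frobenius norms are also at most $L$. Put $a=\varepsilon^2/(4L^2)$. Since $\varepsilon\le\sigma\le L$, we have $a\le1$ and so $1-e^{-a}\ge a/2$. Condition on all the treatments, and let $n_t$ be the size of arm $t$. By Lemma~\ref{lem:mean} in the Frobenius norm, each bound in \eqref{eq:event} fails with conditional probability at most $2e^{-an_t}$. This is trivially true when $n_t=0$. As $n_t$ is binomial,
\[
2\,\E e^{-an_t}\le2\bigl(1-\pi(1-e^{-a})\bigr)^n\le2e^{-n\pi a/2}=\eta/4 .
\]
A union bound gives \eqref{eq:event}. The rest of the proof is deterministic.

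\medskip\noindent
\emph{The operator.} By Lemma~\ref{lem:subspace}, $\|\h R^\top\m y\|=\|\h V^\top\m B\m y\|\ge\sigma_B\|\m y\|/2$ for all $\m y\in\R^k$. So $\h R$ is invertible and $\m W=\h V\h R^{-1}$ has norm at most $2/\sigma_B$. By Lemma~\ref{lem:indicator},
\[
\|\h N_t\m W-\h M_t\m W\m D_t\|=\|(\h N_t-\m N_t)\m W-(\h M_t-\m M_t)\m W\m D_t\|\le\frac{2(1+\bar\mu)\varepsilon}{\sigma_B}.
\]
Also $\|\h R\|\le\|\m B\|$ and $\sigma_k(\h M_t\h V)\ge\sigma/2$. Thus \eqref{eq:residual} applies, and its right side has norm at most $4\kappa_B(1+\bar\mu)\varepsilon/\sigma=r/2$. Subtracting the two arms gives
\[
\h R\,\Delta\h Q\,\h R^{-1}=\m D_\tau+\m F,\qquad \m F\text{ real},\quad\|\m F\|\le r .
\]

\medskip\noindent
\emph{Eigenvalues.} Let $0\le h\le1$ and suppose $\m y^\top(\m D_\tau+h\m F)=\lambda\m y^\top$ with $0\ne\m y\in\mathbb C^k$. Then $(\m D_\tau-\lambda\m I)\m y=-h\m F^\top\m y$, so
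\begin{equation}\label{eq:key}
\sum_{v=1}^k|\tau(v)-\lambda|^2\,|y_v|^2\le r^2\|\m y\|^2 .
\end{equation}
Hence $\lambda$ lies in one of the closed discs of radius $r$ about the $\tau(v)$. Taking $h=1$ proves (a). If $2r<\delta_u$, the disc about $\tau(u)$ is disjoint from the others. By continuity, the number of eigenvalues in it is the same for all $h$, and at $h=0$ that number is one. This eigenvalue is real, since its conjugate is an eigenvalue in the same disc. If all $k$ discs are disjoint, they account for all $k$ eigenvalues. This proves (b).

\medskip\noindent
\emph{Eigenvectors.} Write $\m g=\h R^\top\m y$. Then $\m y$ satisfies \eqref{eq:key} with $\lambda=\widehat\tau_u$. For $v\ne u$ we have $|\tau(v)-\widehat\tau_u|\ge\delta_u/2$, so $\|\m y-y_u\m e_u\|\le2r\|\m y\|/\delta_u$. The lifted vector is the projection
\[
\h q_u=\h V\h V^\top\m B\m y=\m B\m y-\m P\m B\m y .
\]
Using Lemma~\ref{lem:subspace} and $\|\m y\|\le\|\m B\m y\|/\sigma_B$, we obtain $\|\h q_u\|\ge\|\m B\m y\|/2$ and
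\[
\|\h q_u-y_u\m b_u\|\le\|\m P\m B\m y\|+\|\m B\|\,\|\m y-y_u\m e_u\|
\le\Bigl(\frac{3\varepsilon}{\sigma}+\frac{2\kappa_B\,r}{\delta_u}\Bigr)\|\m B\m y\| .
\]
Dividing by $\|\h q_u\|$ proves (c).
\end{proof}

\subsection*{C. Proof of Theorem~\ref{thm:weights}}

\begin{proof}
By Theorem~\ref{thm:main} and Lemma~\ref{lem:mean}, with probability at least $1-2\eta$ we have (a)--(c) and $\|\bar X-\E[X]\|\le\varepsilon_X$. Put $s=\max_us_u$. Since $\sigma_B\le\beta$, the hypothesis $\sqrt k\,\varepsilon_B\le\sigma_B/2$ gives $\beta s\le1/8$.

Let $\m z$ be the orthogonal projection of $\m b_u$ onto the line through $\h q_u$. By (c), $|z_1-1|\le\|\m z-\m b_u\|\le\beta s$. Hence $z_1\ge1/2$, the vector $\h b_u=\m z/z_1$ is well defined, and
\[
\|\h b_u-\m b_u\|=\frac{\|(\m z-\m b_u)+(1-z_1)\m b_u\|}{z_1}\le2(\beta s+\beta^2s)\le\varepsilon_B,
\]
because $\beta\ge1$. Thus $\|\h B-\m B\|_F\le\sqrt k\,\varepsilon_B\le\sigma_B/2$, and $\sigma_k(\h B)\ge\sigma_B/2$ by Weyl's inequality. The error in the weights is again a least-squares residual:
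\[
\h B^\dagger\bar X-\m p=\h B^\dagger\bigl((\bar X-\E[X])-(\h B-\m B)\m p\bigr).
\]
The vector $(\h B-\m B)\m p$ is a convex combination of the column errors, so the right side has norm at most $2(\varepsilon_X+\varepsilon_B)/\sigma_B$. Projection onto the simplex does not increase the distance to $\m p$.
\end{proof}

\subsection*{D. Proof of Proposition~\ref{prop:compare}}

\begin{proof}
VMW define their singular-value margin as the least of $\sigma_k(\m M)$, $\sigma_k(\m M_0\m V)$ and $\sigma_k(\m M_1\m V)$. This equals our $\sigma$, because $\sigma_k(\m M)\ge\sigma_k(\m M_t)=\sigma_k(\m M_t\m V)$. Column $\m w_u$ of $\m V\m R^{-1}$ lies in the row space of $\m M_t$, so Lemma~\ref{lem:indicator} gives
\[
|\mu_t(u)|\,\sigma\|\m w_u\|\le|\mu_t(u)|\,\|\m M_t\m w_u\|=\|\m N_t\m w_u\|\le M_Y\|\m w_u\| .
\]
Therefore $1+\bar\mu\le1+M_Y/\sigma\le\kappa^\star/6$. Also $\varepsilon\le3\omega$. With $c=C_{\mathrm{mom}}/18$, their sample-size condition gives $\omega\le\sigma/18$ and hence $\varepsilon\le\sigma/6$. With $C=18$,
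\[
r\le\frac{4\kappa_B\kappa^\star\omega}{\sigma}\le r^\star,\qquad
s_u\le\frac{18\,\omega}{\sigma}+\frac{16\kappa_B^2\kappa^\star\omega}{\delta_u\sigma}\le s_u^\star .
\]
So their gap conditions imply ours, and our conclusions imply theirs. This proves their Theorem~7.1.

For their Theorem~7.2, apply Theorem~\ref{thm:weights} at level $\eta/2$. With $C_{\mathrm{anc}}=4$ and $C_\mu=2$ we have $\varepsilon_B\le\varepsilon_B^\star$ and $\varepsilon_X\le\varepsilon_X^\star$. Their hypotheses again imply ours, and the effect and feature bounds follow. So does the weight bound, since $\sqrt k\,\|\E[X]\|=\sqrt k\,\|\m B\m p\|\ge\sigma_B$.
\end{proof}

\end{document}
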